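# Enumeration of Both Borders of Frequent Ordered Tree Patterns: Quasi-Polynomial Time for Small Height and Short Sibling Runs

Claude

*Autonomous unpublished manuscript*

**Abstract:** Miyahara et al. enumerate the maximally frequent ordered wildcard tree patterns of a set of trees by generating every frequent pattern. In their model, where some edge label is not matched by the wildcard, we ask whether the work can instead be bounded in terms of the two *borders*: the maximally frequent and the minimally infrequent patterns. Let $N$ be the size of the input plus the number of border patterns. Let $h$ be the largest height of a maximally frequent pattern, and $\rho$ the largest number of consecutive non-variable sibling edges in one. First we show that, unless NP has quasi-polynomial time algorithms, time quasi-polynomial in $N$ is impossible even if $h\le3$, and also even if $\rho\le1$. Then we give an algorithm that enumerates both borders in time $N^{O(h(\rho+1)\log^2N)}$, with polynomially many frequency tests per border pattern. This time is quasi-polynomial when $h$ and $\rho$ are polylogarithmic. Finally we extend the algorithm to tag tree patterns, with an extra term in the exponent for nested keywords, and to root-preserving ordered subtrees of arbitrary degree, where the time is $N^{O(h\log^2N)}$.

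**Keywords:** ordered tree pattern, enumeration algorithm, border, dualization, weighted tree automaton

## 1. Introduction

A collection of XML documents, RNA structures or parse trees may have a huge number of frequent patterns and only a few most specific ones. Miyahara, Suzuki, Shoudai, Uchida and Kuboyama [14] describe such data by *wildcard tree patterns*, which are ordered trees built from wildcard edges and structured variables. Their algorithm finds the maximally frequent patterns by generating all frequent patterns and discarding those that can be refined. It can therefore take exponential time to output a single pattern.

The natural yardstick for this task is due to Mannila and Toivonen [12]. The maximally frequent patterns form the *positive border*, and the minimally infrequent patterns form the *negative border*. An algorithm that learns a downward closed family by membership tests alone must test every member of both borders. For itemsets, the Dualize and Advance method [8], combined with the theorem of Fredman and Khachiyan [7], computes both borders in time quasi-polynomial in their size. That theorem works with a fixed set of coordinates. Tree patterns have no such coordinates: they do not form a lattice, and one part of a pattern can be matched at many places of a tree.

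In this paper, we obtain a counterpart of this result for ordered tree patterns. It depends on two parameters of the maximally frequent patterns, the height $h$ and the run length $\rho$. They are at most the height and the maximum degree of the data, respectively.

First we show that neither parameter can be dropped unless NP has quasi-polynomial time algorithms (Theorem 1). Next we enumerate both borders in time $N^{O(h(\rho+1)\log^2N)}$ (Theorem 3). This follows from a dualization theorem for every order on forests that is described by tree automata and has a certain exchange property (Theorem 2). The proof has two parts. The border patterns found so far force a matrix of frequency values to have small rank, so we can separate them by a small weighted tree automaton. The exchange property then lets us search the languages of this automaton for a new pattern by repeated halving. Finally we apply the theorem to tag tree patterns and to ordered subtrees (Theorems 4 and 5).

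We now review earlier work. Quasi-polynomial dualization is known for several kinds of products of posets [5] and for distributive lattices [6]. Nourine and Petit [15] obtained it for pattern classes that can be reduced to sets, such as rigid sequences. We know of no published result of this kind for ordered tree patterns with repeated labels. Output-polynomial enumeration of the positive border alone is impossible, unless P = NP, for subtrees [9], for subsequences [4], and for ordered subtrees of height two [11]. These lower bounds do not allow the algorithm any time for the negative border, whereas Theorem 1 does.

We borrow several tools. The rank bound comes from the communication protocol of Aho, Ullman and Yannakakis [1]. The construction of the automaton adapts the learning algorithms for multiplicity automata [2], [13]. Halving arguments for Boolean dualization appear in Ref. [3]. The interleaving that expresses a disjunction in Section 3 follows Refs. [4], [11].

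Section 2 defines patterns and borders. Section 3 proves the hardness results. Section 4 presents and analyzes the algorithm. Section 5 gives the applications, and Section 6 concludes.

## 2. Preliminaries

### 2.1 Ordered Tree Patterns as Forests

Let $\Gamma$ be a finite set of labels. A *forest* is a finite sequence of *items* $c(K)$, where $c\in\Gamma$ and the *child list* $K$ is a forest. The empty forest is $\varepsilon$, and the leaf $c(\varepsilon)$ is written $c$. The *size* of a forest is its number of items at all depths. Its *height* is its nesting depth, so a leaf has height 1.

Suppose that $\Gamma$ is partially ordered with least element $\square$. An item labeled $\square$ is a *variable*, and any other item is an *edge*. The *run length* of a forest is the largest number of consecutive edges in its top-level list or in one child list.

**Definition 1** A *matching* of $F=t_1\cdots t_k$ to $F'$ is a factorization $F'=F'_1\cdots F'_k$ into *segments* such that the following holds for each $t_i=c(K)$.

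1. If $c\ne\square$, then $F'_i$ is a single item $c'(K')$ with $c\le c'$, and $K$ has a matching to $K'$.
2. If $c=\square$, then $F'_i$ contains, at some depth, a chosen item $c'(K')$ such that $K$ has a matching to $K'$.

The item $c'(K')$ is the *target* of $t_i$. We write $F\preceq F'$, and say that $F$ is *below* $F'$, if a matching exists.

The forest $\varepsilon$ is comparable only with itself, and $\square$ is below every nonempty forest. For a set $A$, we write ${\downarrow}A$ and ${\uparrow}A$ for the sets of forests below and above some member of $A$. A *step* replaces one item, at any depth, in one of the following ways:

- (A) $\square(K)\to\square(\square(K))$;
- (B) $\square(K)\to\square\ \square(K)$;
- (C) $\square(K)\to\square(K)\ \square$;
- (D) $c(K)\to c'(K)$, where $c<c'$.

A *wildcard tree pattern* [14] is a nonempty forest over $\Gamma=\{\square,?\}$, where $\square<{?}$. Its top-level items are the edges and variables leaving the root. Data trees have at least one edge, and their edge labels come from a set $\Lambda$. As in Ref. [14], the wildcard matches the labels in a proper subset $\Lambda_{\{?\}}$ of $\Lambda$. We assume that this subset is nonempty and decidable in polynomial time. The set of trees matched by $\pi$ is $L(\pi)$.

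For a tree $T$, let $T^\flat$ be the pattern obtained by writing $?$ for the labels in $\Lambda_{\{?\}}$ and $\square$ for all other labels. Every pattern has this form. The height and run length of $T$ are those of $T^\flat$.

**Lemma 1**

1. $F\preceq F'$ if and only if a sequence of steps leads from $F$ to $F'$. In particular, $\preceq$ is a partial order.
2. A step does not decrease the size, the height or the run length. It increases the first two by at most one, and it increases a run length $\rho$ to at most $2\rho+1$.
3. A wildcard tree pattern $\pi$ matches $T$ if and only if $\pi\preceq T^\flat$. Moreover, $L(\pi')\subseteq L(\pi)$ if and only if $\pi\preceq\pi'$.

*Proof.* A matching specifies what replaces each variable, namely its segment without the child list of its target. Thus $F\preceq F'$ says that $F'$ arises by substituting patterns for variables and raising labels. Such operations compose, and every step is one of them. Conversely, to carry out a substitution, build the path to the target by (A), add siblings by (B) and (C), expand these siblings in the same way, and finally use (D). This proves (1). Statement (2) follows by inspection. Statement (3) restates the definition of matching and Lemma 1 of Ref. [14]. ∎

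### 2.2 Borders

Let $\mathcal D$ be a finite nonempty set of trees, and let $0<\sigma\le1$. A pattern is *frequent* if it matches at least $\sigma|\mathcal D|$ trees of $\mathcal D$.

**Definition 2** $Bd^+$ is the set of $\preceq$-maximal frequent patterns, and $Bd^-$ is the set of $\preceq$-minimal infrequent patterns. We put
$$N=\|\mathcal D\|+|\Gamma|+|Bd^+|+|Bd^-|,$$
where $\|\mathcal D\|$ is the length of the input. The largest height and the largest run length in $Bd^+$ are denoted by $h$ and $\rho$.

By Lemma 1, $Bd^+$ is the set of maximally $\sigma$-frequent patterns of Ref. [14].

**Example 1** Let $\mathcal D=\{T\}$, where $T^\flat$ consists of $n$ copies of $\square(?)$. At least $3^n$ patterns are frequent, but $Bd^+=\{T^\flat\}$. Every member of $Bd^-$ is $\square^{n+1}$ or has one of the forms $t$, $\square t$, $t\square$, $\square t\square$, where $t$ is $?$, $?(\square)$, $\square(\square\square)$ or $\square(\square(\square))$. So the borders have at most 18 members, and $h=2$, $\rho=1$.

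## 3. Hardness Results for Large Height and for Long Runs

We consider the enumeration problem of Ref. [14].

**All Maximally Frequent Ordered Wildcard Tree Patterns (MFOWTP)**
**Input:** A set $\mathcal D$ of trees and a threshold $\sigma$.
**Problem:** Enumerate $Bd^+$.

**Theorem 1** Suppose that MFOWTP with $\sigma=1$ is solvable in time $2^{(\log N)^{O(1)}}$ on all data of height at most 3, or on all data of run length at most 1. Then 3-SAT is solvable in quasi-polynomial time. If the time is $N^{O(1)}$, then P = NP.

Let $\Phi$ be a 3-CNF formula with variables $x_1,\dots,x_n$ ($n\ge2$) and $m\ge1$ clauses. We assume that every variable occurs and that no clause contains complementary literals.

We give two versions of the construction at once. For a string $z=z_1\cdots z_k$ over $\{\square,?\}$, let $\langle z\rangle$ be the list of leaves $z_1\cdots z_k$ in the *row version*, and the path $z_1(z_2(\cdots z_k))$ in the *column version*. In both versions, $\langle z\rangle\preceq\langle z'\rangle$ if and only if $z'$ arises from $z$ by replacing each $\square$ by a nonempty string. An item $c(\langle z\rangle)$ is a *cell* with string $z$. Every item below a cell is a cell. Define
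$$y(z)=\square\big(\square\ \ ?(\langle z\rangle)\ \ \square\big),\qquad u=y(?^m),\qquad v=y(?^{m+1}),\qquad l_j=y(?^{j-1}\,\square\,?^{m-j})\quad(1\le j\le m),$$
$$H=\square\ \ ?(\langle ?^m\rangle)\ \ \square\ \ ?(\langle ?^{m+1}\rangle)\ \ \square,\qquad\tau=\square(H).$$
The items $u$ and $v$ are incomparable. Both are below $\tau$ and above every $l_j$. Let $P$ be the set of items below $\tau$. For $t\in P$, let $Q(t)$ be the set of members of $\{u,v,l_1,\dots,l_m\}$ below $t$.

**Lemma 2**

1. Only polynomially many items are minimal among the items outside $P$.
2. If $t\in P$ and $u,v\notin Q(t)$, then $|Q(t)|\le6$.
3. In polynomial time one can compute a set $W\subseteq P$ such that every $t\in P$ is below some $t^+\in W$ with $Q(t^+)=Q(t)$.

*Proof.* Call an item *regular* if it is $\square(K)$, where either $K$ consists of at most five cells or, in the row version only, $K=\langle z\rangle$ with $|z|\ge6$. Its *strings* are the strings of these cells, or $z$, respectively. An item of $P$ has the form $\square(K)$ with $K\preceq H$ or $K\preceq\langle?^i\rangle$ for some $i$. Hence it is regular.

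Let $z$ be a string of a regular item $t$. In a matching of $t$ to $\tau$, the forest $\langle z\rangle$ can only be matched to some $\langle?^i\rangle$ with $i\le m+1$. If $z$ contains $\square$, then $\langle z\rangle\preceq\langle?^i\rangle$ holds exactly when $|z|\le i$. This gives the following fact.

(∗) Membership of a regular item in $P$ is unchanged if one of its strings that contains $\square$ is replaced by another string of the same length that contains $\square$.

(1) An item that is not regular is above one of the following items, none of which is regular:

- $?$ or $?(\square)$;
- in the row version, $\square(\square(\square(\square)))$ or $\square(\square^i\ \square(\square)\ \square^{5-i})$ with $0\le i\le5$;
- in the column version, $\square(\square(\square\square))$ or $\square(\square^6)$.

Now let $t$ be regular and minimal outside $P$. By (∗), each of its strings is $?^i$ or $\square^i$. It is one step above a member of $P$, so its size is $O(m)$. There are $O(m^5)$ such items.

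(2) Let $t=\square(K)\in P$, and let $z$ be nonempty. The child list of $y(z)$ is not below any forest $\langle z'\rangle$. So $y(z)\preceq t$ if and only if some item of $K$, neither first nor last, is $?(\langle z'\rangle)$ with $\langle z\rangle\preceq\langle z'\rangle$. There are at most three such inner cells, and $|z'|\le m+1$ for each of them.

Suppose that $z'$ witnesses $l_j\preceq t$. If $z'$ has no $\square$, then it is $?^m$ or $?^{m+1}$, so $u$ or $v$ is in $Q(t)$. Otherwise all symbols $\square$ of $z'$ are at positions $j$ and $j+1$. Then $z'$ is a witness for at most two values of $j$. This proves (2).

(3) Let $W$ consist of the items of $P$ whose strings each contain at most three symbols $\square$. There are polynomially many candidates, and $\preceq$ can be tested by dynamic programming. Given $t\in P$, change all but three symbols $\square$ to $?$ in every string that has more than three. The result $t^+$ is in $W$ by (∗). By the proof of (2), a string with three or more symbols $\square$ is not a witness for $u$, $v$ or any $l_j$. Hence $Q(t^+)=Q(t)$. ∎

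*Proof of Theorem 1.* We read $u$ as *true* and $v$ as *false*. For the $j$th clause, let $b_j=b_{j1}\cdots b_{jn}$. Here $b_{ji}=u$ if the clause contains $\overline{x_i}$, $b_{ji}=v$ if it contains $x_i$, and $b_{ji}=l_j$ otherwise. Let $X_{ji}$ be a forest listing all $t\in W$ with $b_{ji}\not\preceq t$. Let $\mathcal D=\{T_0,\dots,T_m\}$, where
$$T_0^\flat=\tau^n,\qquad T_j^\flat=X_{j1}\,\tau\,X_{j2}\,\tau\cdots\tau\,X_{jn}.$$
The row version has height 3 and run length $m+1$. The column version has height $m+3$ and run length 1.

All top-level items of these forests are variables. So a pattern is below one of them exactly when its top-level items are below distinct top-level items of that forest, in order. In particular, $w$ matches $T_0$ if and only if $w=t_1\cdots t_k$ with $k\le n$ and all $t_i\in P$.

If $k<n$, such a pattern matches every $T_j$. If $k=n$, it matches $T_j$ if and only if some $t_i$ is below an item of $X_{ji}$. For sufficiency, send the other items to the $n-1$ copies of $\tau$. For necessity, take the least $i$ such that $t_i$ is placed no later than $X_{ji}$. Then $t_i$ is placed inside $X_{ji}$. By Lemma 2(3), the condition is equivalent to $b_{ji}\not\preceq t_i$ for some $i$, that is, to $b_j\not\preceq w$. We draw three conclusions.

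*The negative border is small.* Every infrequent pattern is above $\square^{n+1}$, above some $b_j$, or above one of $t$, $\square t$, $t\square$, $\square t\square$ with $t$ minimal outside $P$. All these patterns are infrequent. By Lemma 2(1), $|Bd^-|$ is polynomial.

*The positive border decides $\Phi$.* Call $t_1\cdots t_n$ *high* if each $t_i$ is above $u$ or $v$. A satisfying assignment gives a frequent pattern in $\{u,v\}^n$, and hence a high member of $Bd^+$. Conversely, let $w$ be high and frequent, and choose $u$ or $v$ below each $t_i$. If this assignment falsified clause $j$, we would have $b_j\preceq w$. So it satisfies $\Phi$.

*If $\Phi$ is unsatisfiable, the positive border is small.* Let $w\in Bd^+$. If $w$ has fewer than $n$ top-level items, then $w=\tau^{n-1}$. Otherwise $w$ is not high, so $u,v\notin Q(t_i)$ for some $i$. By Lemma 2(2), position $i$ alone shows $b_j\not\preceq w$ for all but at most six values of $j$. Hence at most seven positions show this for all $j$. Replace each item $t$ at these positions by $t^+$, and every other item by $\tau$. The result is frequent and above $w$, so it equals $w$. Therefore $|Bd^+|\le1+(n|W|)^7$.

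Thus $N$ is bounded by a fixed polynomial in $m$ whenever $\Phi$ is unsatisfiable. Run the assumed algorithm for the time that this bound allows. If it does not halt, then $\Phi$ is satisfiable. If it halts, look for a high pattern in its output. ∎

In both versions, $h(\rho+1)=O(m)$. So a time bound $2^{(h(\rho+1))^{1-\delta}(\log N)^{O(1)}}$ with $\delta>0$ would solve 3-SAT in time $2^{o(m)}$. The next section attains this form of bound with $\delta=0$.

## 4. Enumeration of Both Borders of Frequent Wildcard Tree Patterns

### 4.1 Enumeration Algorithm

**Both Borders of Frequent Ordered Wildcard Tree Patterns**
**Input:** A set $\mathcal D$ of trees and a threshold $\sigma$.
**Problem:** Enumerate $Bd^+$ and $Bd^-$.

Let $s$ be one more than the largest number of edges of a data tree. Every border pattern has size at most $s$. Let $A$ be a set of frequent patterns with largest height $h_A$ and largest run length $\rho_A$, both taken to be 0 if $A=\emptyset$. Let $U(A)$ be the set of forests of size at most $s$, height at most $h_A+1$ and run length at most $2\rho_A+1$. By Lemma 1, it is downward closed.

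Given sets $A$ and $B$ with ${\downarrow}A\cap{\uparrow}B=\emptyset$, we call a forest *covered* if it lies in ${\downarrow}A\cup{\uparrow}B$. The outer loop of our algorithm is Dualize and Advance [8].

**Algorithm 1** GEN-BORDERS

```
A := ∅;  B := {ε}
while UNCOVERED(A, B, U(A)) returns a forest w do
    if w is frequent then
        apply steps to w as long as some step keeps it frequent
        add w to A and output it as a member of Bd+
    else
        undo steps in w as long as this can keep it infrequent
        add w to B and output it as a member of Bd-
```

The main task is to implement UNCOVERED. For this we need three notions.

*Terms and moves.* We identify the forest $c(K)R$ with the binary term $c[K,R]$. Tree automata, which may be nondeterministic, run on these terms. An *address* is a word over $\{1,2\}$ that locates a subterm. The *code* of a forest is the preorder list of the symbols of its term, which lie in $\Gamma\cup\{\varepsilon\}$. A forest of size $k$ has a code of length $2k+1$, and no code is a proper prefix of another.

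A *rule* is a term rewriting rule with at most two label symbols on each side. Each placeholder occurs at most once on each side, and those on the right also occur on the left. The left side may use $*$ for an arbitrary label. For example, step (B) is the rule $\square[x,y]\to\square[\varepsilon,\square[x,y]]$. A *move* $\mu$ is a rule together with an address. We write $\mu(w)$ for its result if it applies to $w$.

*Exchange.* The following definition applies to any order on forests.

**Definition 3** Let $\preceq$ be a partial order on the forests over $\Gamma$. Let $U$ be a downward closed set of forests of size at most $s$, and let $q\ge1$. The pair $(\preceq,U)$ is *$q$-exchangeable* if the following objects can be computed in time polynomial in $s+|\Gamma|$.

(E1) Tree automata for ${\downarrow}a$ and ${\uparrow}a$, for any given $a$ of size at most $s$, and a deterministic bottom-up tree automaton for $U$.

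(E2) Sets $M^+(\alpha,c,c')$ and $M^-(\alpha,c,c')$ of at most $q$ moves each, for any given proper prefix $\alpha$ of the code of a member of $U$ and any symbols $c\ne c'$. Moves in $M^+$ strictly raise every forest to which they apply, and moves in $M^-$ strictly lower it. Whenever $w,w'\in U$ have codes beginning with $\alpha c$ and $\alpha c'$, we require the following.

- Every common upper bound of $w$ and $w'$ is above $\mu(w)$ for some $\mu\in M^+(\alpha,c,c')$, or above $\mu(w')$ for some $\mu\in M^+(\alpha,c',c)$.
- Every common lower bound of $w$ and $w'$ is below $\mu(w)$ for some $\mu\in M^-(\alpha,c,c')$, or below $\mu(w')$ for some $\mu\in M^-(\alpha,c',c)$.

*Linear representations.* A *representation* of dimension $r$ is a weighted tree automaton over the two-element field $\mathbb F$. It consists of a vector $\varphi(\varepsilon)\in\mathbb F^r$, a bilinear map $\beta_c:\mathbb F^r\times\mathbb F^r\to\mathbb F^r$ for each $c\in\Gamma$, and a linear form $\lambda$. We put $\varphi(c[K,R])=\beta_c(\varphi(K),\varphi(R))$. The represented set is $\{w:\lambda(\varphi(w))=1\}$.

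A deterministic automaton with $r$ states gives a representation of dimension $r$. Intersection multiplies dimensions, by the tensor product. Complementation needs one additional coordinate, which is constantly 1.

We now describe UNCOVERED. Let $f$ be the partial function equal to 1 on ${\downarrow}A$ and to 0 on ${\uparrow}B$. A *context* $C$ is a term with one hole, and $C[t]$ is the result of filling the hole with $t$. A *table* of order $r$ consists of forests $t_1,\dots,t_r$ and contexts $C_1,\dots,C_r$ such that the matrix $(f(C_j[t_i]))$ is fully defined and nonsingular over $\mathbb F$.

For a forest $t$ with all $f(C_j[t])$ defined, let $\gamma(t)\in\mathbb F^r$ be the unique solution of
$$f(C_j[t])=\sum_i\gamma(t)_i\,f(C_j[t_i])\qquad(1\le j\le r).$$
The *hypothesis* of the table is the set represented by
$$\varphi(\varepsilon)=\gamma(\varepsilon),\qquad\beta_c(e_i,e_k)=\gamma(c[t_i,t_k]),\qquad\lambda(e_i)=f(t_i),$$
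where the $e_i$ are the unit vectors. The table of order 0 has the empty hypothesis.

**Procedure 2** UNCOVERED$(A,B,U)$

```
/* Whenever f is needed at an uncovered forest, return that forest. */
start with the table of order 0
loop
    G := U ∩ hypothesis;  G' := U \ hypothesis
    if some w lies in (↓A ∩ G') ∪ (↑B ∩ G) then
        use w to enlarge the table (Lemma 7)
    else exit the loop
search for a member of G \ ↓A and for a member of G' \ ↑B (Procedure 3)
return the forest found, or report that U is covered
```

For a sequence $\alpha$ of symbols and a set $Z$ of moves, define
$$S(\alpha,Z)=\{w\in G:\text{the code of $w$ begins with $\alpha$, and no move in $Z$ takes $w$ into }G\},$$
$$A(\alpha,Z)=\{a\in A:S(\alpha,Z)\cap{\downarrow}a\ne\emptyset\}.$$
The search in $G\setminus{\downarrow}A$ calls the following procedure with $\alpha$ and $Z$ empty. The search in $G'\setminus{\uparrow}B$ uses $G'$, $B$, $M^-$ and the reversed order instead.

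**Procedure 3** ESCAPE$(\alpha,Z)$

```
if S(α,Z) = ∅ then return
if A(α,Z) = ∅ then end the search with a member of S(α,Z)
if α is a complete code then return
for each symbol c do
    if |A(αc, Z ∪ M+(α,c,c'))| ≤ |A(α,Z)|/2 for some c' ≠ c then
        ESCAPE(αc, Z ∪ M+(α,c,c')) for one such c'     /* light call */
    else
        ESCAPE(αc, Z)                                   /* heavy call */
```

### 4.2 The Exchange Property of Tree Patterns

In this subsection, $\preceq$ is the order of Definition 1 over any label poset with least element $\square$. Let $\kappa\ge1$ bound the number of minimal common upper bounds, and the number of maximal common lower bounds, of two labels. For wildcard tree patterns, $\kappa=1$. Let $U$ be the set of forests of size at most $s$, height at most $h_0+1$ and run length at most $2\rho_0+1$.

**Lemma 3** Condition (E1) holds.

*Proof.* The automaton for $U$ records the size, the height, the run length and the number of initial top-level edges. It enters a sink state when a bound is exceeded. We give the other two automata as regular tree grammars.

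For each subterm $H$ of $a$, a nonterminal $D_H$ generates ${\downarrow}H$. We have $D_\varepsilon\to\varepsilon$. For each factorization $H=H_1H_2$, we have $D_H\to\square[D_K,D_{H_2}]$ whenever $K$ is the child list of an item at any depth of $H_1$. We also have $D_H\to c[D_K,D_{H_2}]$ whenever $H_1=e(K)$ and $c\le e$.

For ${\uparrow}a$, the nonterminal $I$ generates all forests and $E_H$ generates ${\uparrow}H$. Further, $S_H$ generates the forests with a suffix in ${\uparrow}H$, and $V_H$ generates the forests containing an item whose child list is in ${\uparrow}H$. With $e$ ranging over $\Gamma$, the productions are

- $I\to\varepsilon\mid e[I,I]$ and $S_H\to E_H\mid e[I,S_H]$;
- $V_H\to e[E_H,I]\mid e[V_H,I]\mid e[I,V_H]$;
- $E_\varepsilon\to\varepsilon$, and $E_{c[K,R]}\to e[E_K,E_R]$ for $e\ge c\ne\square$;
- $E_{\square[K,R]}\to e[I,E_{\square[K,R]}]\mid e[E_K,S_R]\mid e[V_K,S_R]$.

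Both grammars transcribe Definition 1. ∎

To prove (E2), we follow two distinct forests $w,w'$ down to their first difference. Start with $(F,F')=(w,w')$. Write $F=XR$ and $F'=XR'$, where $X$ is the longest common sequence of initial items. We call this a *level*, and we call the address of $R$ and $R'$ its *cut*. If $R$ and $R'$ begin with items $e(K)$ and $e(K')$ having the same label, then $K\ne K'$, and $(K,K')$ is the next level. Otherwise this is the last level.

If the codes of $w,w'\in U$ begin with $\alpha c$ and $\alpha c'$, there are at most $h_0+2$ levels. The prefix $\alpha$ determines $X$ and the cut at every level. The symbols at the last cut are $c$ and $c'$.

**Lemma 4** Condition (E2) holds with $q=O((h_0+1)(\rho_0+1)+\kappa)$.

*Proof.* (*Upper bounds*) At each level, put into $M^+(\alpha,c,c')$ the steps (A), (B), (C) at the cut and at the last top-level variable of $X$, if there is one. If $c$ and $c'$ are labels, also include the steps at the last cut that raise $c$ to a minimal common upper bound of $c$ and $c'$ other than $c$.

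We show the following for every level, by induction from the last level upward. If $F,F'\preceq H$, then a listed move at this or a later level takes $F$ or $F'$ to a forest below $H$.

Call an item *tight* in a matching if its segment is a single item and this item is its target. Edges are always tight. Suppose that a variable is not tight. If its segment has several items, then the one containing the target has a neighbor in the segment, and (B) or (C) gives a forest below $H$. If the segment is one item and the target lies strictly inside it, then (A) does so. Hence we may assume that the last variable of $X$ and the item at the cut are tight in *every* matching of $F$ or $F'$ to $H$.

Fix a matching of each. We claim that $X$ is matched to the same prefix of $H$ in both. This is clear if $X$ consists of edges. Otherwise write $X=X_0\,\square(K_0)\,Y$, where $Y$ consists of edges. Suppose that $X_0$ received a shorter prefix in one matching than in the other. We could use the shorter prefix in the other matching too, and give the surplus items to $\square(K_0)$. This contradicts tightness, and the claim follows.

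Thus $R$ and $R'$ are below the same suffix of $H$. They are distinct, so both are nonempty. Their first items $d(K)$ and $d'(K')$ are tight, so they have the same target $e(J)$. If $d\ne d'$, this is the last level. Choose a minimal common upper bound of $d$ and $d'$ that is at most $e$. It differs from at least one of them, and raising that label gives a forest below $H$. If $d=d'$, apply the induction hypothesis to $K,K'\preceq J$.

(*Lower bounds*) We use two *merges* and one *contraction*:
$$*[x,*[x',y]]\to\square[x,y],\qquad *[x,*[x',y]]\to\square[x',y],\qquad *[*[x,\varepsilon],y]\to\square[x,y].$$
Each strictly lowers a forest. A merge replaces two adjacent items by one variable that keeps the child list of one of them.

The *window* of a level consists of the items of $X$ from its last variable onward, or all of $X$ if it has no variable, together with the item at the cut. It has at most $2\rho_0+3$ items. At each level, put the following moves into $M^-(\alpha,c,c')$:

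- both merges of each window item with each of its neighbors;
- the contraction at the cut;
- both merges of the first two children of the item at the cut.

If $c$ and $c'$ are labels, also include the moves at the last cut that lower $c$ to a maximal common lower bound of $c$ and $c'$ other than $c$.

Let $H\preceq F,F'$. We use the same induction to find a move whose result is above $H$. Suppose that a window item shares its segment with a neighbor in some matching of $H$. This segment belongs to a variable of $H$. At most one of the two items is or contains the target, so one of their two merges preserves the matching. Hence we may assume that each window item is alone in its segment in *every* matching of $H$ to $F$ or $F'$.

Fix a matching to each. We claim that the same prefix of $H$ is matched to $X$ in both. This is clear if all of $X$ is in the window. Otherwise write $X=X_0\,\square(K_0)\,Y$ as before. Let $\square(K_0)$ be the segment of the $i$th item of $H$ in the matching to $F$, and of the $i'$th item in the matching to $F'$. Both of these items of $H$ are variables.

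Suppose that $i<i'$. We form a new matching to $F$. Match the first $i'-1$ items to $X_0$, as in the matching to $F'$. Give the $i'$th item everything from $\square(K_0)$ to the end of its old segment in $F$, with its target in $\square(K_0)$. Match the remaining items as before. Now $\square(K_0)$ is not alone in its segment, a contradiction. By symmetry $i=i'$. Since $Y$ is in the window, the claim follows.

Thus one suffix of $H$ is below both $R$ and $R'$. Since $R\ne R'$, all three are nonempty. The first item $e(J)$ of this suffix has as its segments the first items $d(K)$ of $R$ and $d'(K')$ of $R'$.

Suppose that its target lies inside $K$. If $K$ has one top-level item, the contraction preserves the matching. If it has more, one of the merges of its first two items does. The same holds for $K'$.

In the remaining case, $e\le d,d'$ and $J\preceq K,K'$. If $d\ne d'$, lower one of them to a maximal common lower bound that is at least $e$. If $d=d'$, apply the induction hypothesis. ∎

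### 4.3 Correctness and Running Time

Let $(\preceq,U)$ be any $q$-exchangeable pair. Let $A\subseteq U$, and let $B$ be a set of forests of size at most $s$ with ${\downarrow}A\cap{\uparrow}B=\emptyset$. Put $N_0=s+|\Gamma|+|A|+|B|$. By (E1), we can evaluate $f$, or find that it is undefined, in polynomial time.

**Lemma 5** Let $G$ be given by a representation of dimension $r$.

1. Given a tree automaton, we can find an accepted member of $G$ of size at most $s$, or report that there is none, in time polynomial in $r$, $s$, $|\Gamma|$ and the size of the automaton.
2. Given a move $\mu$ with address $p$, we can construct in polynomial time a representation of $\{w:\mu\text{ applies to }w\text{ and }\mu(w)\in G\}$. Its dimension is polynomial in $r+|p|+2$.

*Proof.* (1) For each state and each $k\le s$, consider the forests of size $k$ that can reach this state. We compute at most $r$ of them whose vectors span the vectors of all of them. By bilinearity, it suffices to combine the forests chosen for smaller sizes along the transitions, and then to extract a basis. The form $\lambda$ is nonzero on a span exactly when it is nonzero on a basis vector.

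(2) We may assume that $\varphi$ has a coordinate that is constantly 1. Let $\ell$ be the left side of the rule. It has at most three placeholders. We extend $\varphi(t)$ by two kinds of components.

- For each subterm $\ell'$ of $\ell$, let $\psi_{\ell'}(t)$ be zero if $t$ is not an instance of $\ell'$. Otherwise let it be the tensor product of the vectors of the terms bound to the placeholders of $\ell'$. The empty product is 1.
- For each suffix $p'$ of $p$, let $\varphi_{p'}(t)$ be the vector of the result of rewriting $t$ at $p'$, or zero if the rule does not apply there.

All components at $c[t_1,t_2]$ are bilinear in the components at $t_1$ and $t_2$. Indeed, $\psi_{e[\ell_1,\ell_2]}(c[t_1,t_2])$ is $\psi_{\ell_1}(t_1)\otimes\psi_{\ell_2}(t_2)$ if $e$ is $c$ or $*$, and is zero otherwise. Also $\varphi_{1p'}(c[t_1,t_2])=\beta_c(\varphi_{p'}(t_1),\varphi(t_2))$, and similarly for $2p'$. For the empty suffix, $\varphi_{p'}(t)$ is a linear function of $\psi_\ell(t)$, where the constant coordinate accounts for placeholders that the rule drops. The required linear form is $\lambda(\varphi_p(t))$. ∎

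The next lemma does not assume that $A$ and $B$ are complete borders.

**Lemma 6** Every table has order $N_0^{O(\log N_0)}$.

*Proof.* We use the theorem of Aho, Ullman and Yannakakis [1] in the following form. Suppose that the entries of a 0/1 matrix are covered by $k\ge2$ constant submatrices. Then the matrix has a deterministic communication protocol with $O(\log^2k)$ bits. Consequently it can be partitioned into $k^{O(\log k)}$ constant submatrices, and its rank over any field is $k^{O(\log k)}$.

Fix $a\in A$ and a state of the automaton for ${\downarrow}a$. Take the rows $t_i$ that can reach this state, and the columns $C_j$ that are accepted when the hole carries this state. They form an all-one submatrix, and these submatrices cover all ones. In the same way, the automata for ${\uparrow}b$, $b\in B$, give all-zero submatrices that cover all zeros. So we can take $k=N_0^{O(1)}$. The order of the table equals the rank of its matrix. ∎

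**Lemma 7** Suppose that we are given a table of order $r$ and a covered forest $w$ of size at most $s$ on which the hypothesis disagrees with $f$. In time polynomial in $r+N_0$, we can find a table of order $r+1$ or an uncovered forest of size $O(s)$.

*Proof.* If an evaluation of $f$ below is undefined, we stop with that forest. Call a pair $(t,C)$ *bad* if
$$f(C[t])\ne\sum_i\varphi(t)_i\,f(C[t_i]).$$
The pair of $w$ and the empty context is bad. Given a bad pair $(c[K,R],C)$, test the pair $(K,C[c[\cdot,R]])$ and the pairs $(R,C[c[t_i,\cdot]])$ for all $i$. If one of them is bad, continue with it. The first component becomes smaller each time, so this process ends.

Suppose that it ends because none of the tested pairs is bad. Then
$$f(C[c[K,R]])=\sum_{i,k}\varphi(K)_i\,\varphi(R)_k\,f(C[c[t_i,t_k]]).$$
By definition, we also have
$$\varphi(c[K,R])=\sum_{i,k}\varphi(K)_i\,\varphi(R)_k\,\gamma(c[t_i,t_k]).$$
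Since the current pair is bad, some $t=c[t_i,t_k]$ satisfies
$$f(C[t])\ne\sum_j\gamma(t)_j\,f(C[t_j]).$$
If the process instead ends at a bad pair $(\varepsilon,C)$, the same inequality holds for $t=\varepsilon$.

Add the row $t$ and the column $C$. Subtracting the combination $\gamma(t)$ of the old rows from the new row leaves $(0,\dots,0,1)$. So the new matrix is nonsingular.

It remains to bound the sizes. The value of $f$ is 1 only on forests of size at most $s$. Every row and every column of a table contains a 1, and the context of a bad pair also occurs in a forest of value 1. So all these forests and contexts have size at most $s$. Hence $f$ is evaluated only at forests of size $O(s)$. ∎

The same size bound holds for the evaluations that construct a hypothesis.

**Lemma 8** Let $G\subseteq U$ have a representation of dimension $r$, and suppose that ${\downarrow}A\subseteq G$. Then ESCAPE finds a member of $G\setminus{\downarrow}A$ if there is one, and finds nothing otherwise. It takes time $(r+N_0)^{O(q\log N_0)}$. The same holds for $G'\setminus{\uparrow}B$ if ${\uparrow}B\cap U\subseteq G'\subseteq U$.

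*Proof.* A forest found by ESCAPE lies in $G$. It is below no member of $A$, because $A(\alpha,Z)=\emptyset$.

Conversely, suppose that $G\setminus{\downarrow}A$ is nonempty. It is upward closed in the finite set $G$, so it contains a maximal member $w$ of $G$. No raising move takes $w$ into $G$. Hence $w\in S(\alpha,Z)$ in every call whose $\alpha$ is a prefix of the code of $w$. Unless the search succeeds earlier, it reaches the complete code of $w$. There $S(\alpha,Z)=\{w\}$ and $A(\alpha,Z)=\emptyset$, so it succeeds.

We claim that each call makes at most one heavy call. Suppose that $c\ne c'$ both lead to heavy calls. Then each of
$$A(\alpha c,\,Z\cup M^+(\alpha,c,c'))\quad\text{and}\quad A(\alpha c',\,Z\cup M^+(\alpha,c',c))$$
contains more than half of $A(\alpha,Z)$. So they share a member $a$. Take forests $w,w'\preceq a$ in the two corresponding sets $S$. By (E2) and symmetry, we may assume that $\mu(w)\preceq a$ for some $\mu\in M^+(\alpha,c,c')$. Then $\mu(w)\in{\downarrow}A\subseteq G$, which contradicts the choice of $w$.

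In the reversed search we obtain $b\preceq\mu(w)\preceq w$ for some $b\in B$. Since $U$ is downward closed, $\mu(w)\in{\uparrow}B\cap U\subseteq G'$. This is the same contradiction.

A light call at least halves $A(\alpha,Z)$, and a heavy call does not enlarge it. So a branch of the recursion contains $O(\log N_0)$ light calls. Its length is at most $2s+1$. By the claim, a call is determined by its depth and by the positions and symbols of the light calls leading to it. Hence there are $N_0^{O(\log N_0)}$ calls.

Every set of moves that is considered has $O(q\log N_0)$ members. By Lemma 5(2) and the constructions for intersection and complement, the members of $G$ that none of these moves takes into $G$ have a representation of dimension $(r+N_0)^{O(q\log N_0)}$. The forests whose code begins with $\alpha$ are the instances of one term with holes, so they have an automaton with $O(s)$ states. Lemma 5(1), applied to this automaton and to its products with the automata for ${\downarrow}a$, performs all the tests of a call. ∎

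**Theorem 2** Let $(\preceq,U)$ be $q$-exchangeable, and let $A$, $B$ and $N_0$ be as above. In time $N_0^{O(q\log^2N_0)}$, Procedure UNCOVERED either returns an uncovered forest of size $O(s)$ or correctly reports that every member of $U$ is covered.

*Proof.* The test in the loop is performed by Lemma 5(1). A forest that it finds is covered, and the hypothesis disagrees with $f$ on it. By Lemmas 6 and 7, the loop takes time $N_0^{O(\log N_0)}$.

Unless an uncovered forest has been returned, the loop ends with ${\downarrow}A\subseteq G$ and ${\uparrow}B\cap U\subseteq G'$. The sets $G$ and $G'$ partition $U$. Therefore the uncovered members of $U$ are exactly the members of $(G\setminus{\downarrow}A)\cup(G'\setminus{\uparrow}B)$. Apply Lemma 8 with $r=N_0^{O(\log N_0)}$. ∎

**Theorem 3** For wildcard tree patterns, Algorithm GEN-BORDERS enumerates $Bd^+$ and $Bd^-$ without repetition in time
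$$N^{O(h(\rho+1)\log^2N)}.$$
It makes $O(s^2)$ frequency tests per output pattern. The time for the first $k$ outputs obeys the same bound with $k$ in place of $|Bd^+|+|Bd^-|$.

*Proof.* By Lemma 1(1), each iteration ends at a border pattern. This pattern is new, because it is above a frequent uncovered forest or below an infrequent uncovered forest. Every step changes the size or a label monotonically. So an iteration applies or undoes $O(s|\Gamma|)$ steps, each chosen among $O(s|\Gamma|)$ candidates. Here $|\Gamma|=2$, and a frequency test takes polynomial time by Lemmas 1(3) and 3.

Suppose that some forest is uncovered, and let $w$ be a minimal one. If $w$ is $\varepsilon$ or $\square$, then $w\in U(A)$. Otherwise $w$ is one step above a covered forest. That forest is not in ${\uparrow}B$, since $w$ is not, so it is in ${\downarrow}A$. By Lemma 1(2), again $w\in U(A)$.

Hence the algorithm halts only when every forest is covered. At that point $A=Bd^+$ and $B=Bd^-\cup\{\varepsilon\}$.

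Throughout the run, $A\subseteq Bd^+$. By Lemmas 3 and 4, Theorem 2 applies to every call with $q=O(h(\rho+1))$. The $k$th call has $N_0=O(s+k)$. The time bounds follow. ∎

The algorithm does not need to know $h$ or $\rho$. For $\sigma=1/|\mathcal D|$, the positive border is contained in $\{T^\flat:T\in\mathcal D\}$. This gives a bound in terms of the input and the output alone.

**Corollary 1** If the data have polylogarithmic height and run length, then the most general wildcard tree patterns that match no data tree can be enumerated in incremental quasi-polynomial time.

Even the case $h=2$, $\rho=0$ contains hypergraph dualization. Encode a subset of $\{1,\dots,n\}$ by $n$ items, with $\square(\square)$ for a member and $\square$ for a non-member. Take as data the complements of the hyperedges and a list of $n-1$ copies of $\square(\square)$, and let $\sigma=1/|\mathcal D|$. Then $Bd^-$ consists of the minimal transversals and a constant number of other patterns. So a bound polynomial in $N$ would give an output-polynomial algorithm for dualization. See Ref. [10] for a conditional lower bound against such an algorithm.

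## 5. Application to Tag Tree Patterns and to Ordered Subtrees

### 5.1 Tree Patterns with Tags and Keywords

In a *tag tree pattern* [14], an edge may also carry a tag from a finite set $Tag$ or a keyword $/k/$ from a finite set $KW$, where $k\in\Lambda$. A tag matches only itself. A keyword $/k/$ matches the labels that contain $k$ as a substring. Let $\Lambda(Tag,KW)$ be the set of labels matched by some tag or keyword. We keep the assumptions of Ref. [14]: $\Lambda(Tag,KW)\subsetneq\Lambda_{\{?\}}\subsetneq\Lambda$, and no keyword matches a tag.

Let $\Gamma=\{\square,?\}\cup Tag\cup KW$. We put $\square<{?}$, put $?$ below all tags and keywords, and let $/k/\le/k'/$ when $k$ is a substring of $k'$. The number $\kappa$ of Section 4.2 is at most $\max(1,|KW|)$. It is 1 if no keyword is a substring of another, however many tags and keywords there are.

**Theorem 4** Under these assumptions, the maximally frequent and the minimally infrequent tag tree patterns can be enumerated in time $N^{O((h(\rho+1)+\kappa)\log^2N)}$, with $O(s^2|\Gamma|^2)$ frequency tests per output pattern.

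*Proof.* We first check that $\preceq$ is reverse inclusion of languages. A step can only shrink the language, so $\pi\preceq\pi'$ implies $L(\pi')\subseteq L(\pi)$.

For the converse, choose $\omega(\square)\in\Lambda\setminus\Lambda_{\{?\}}$ and $\omega(?)\in\Lambda_{\{?\}}\setminus\Lambda(Tag,KW)$. Put $\omega(c)=c$ for a tag $c$, and $\omega(/k/)=k$. By the assumptions, an edge labeled $c$ matches $\omega(c')$ exactly when $c\le c'$. So the tree $\omega(\pi')$ belongs to $L(\pi')$, and it belongs to $L(\pi)$ only if $\pi\preceq\pi'$.

Frequency can be tested in polynomial time by the grammar for ${\uparrow}\pi$ in Lemma 3, with $e$ ranging over the data labels and with "$e\ge c$" read as "$c$ matches $e$". Lemmas 1(1), 1(2), 3 and 4 hold for every label poset with least element $\square$. Hence the proof of Theorem 3 applies with $q=O(h(\rho+1)+\kappa)$. ∎

### 5.2 Ordered Subtrees of Arbitrary Degree

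Now let $\Gamma$ be the set of edge labels in the data, with no variables. Write $F\sqsubseteq F'$ if $F$ arises from $F'$ by repeatedly deleting leaves. This is root-preserving containment of ordered trees. Define frequency, the borders and $N$ with respect to $\sqsubseteq$. For this order, the positive border cannot be enumerated in output-polynomial time even at height two, unless P = NP [11].

**Theorem 5** For data trees of height at most $h$, with arbitrary degrees and arbitrarily repeated labels, both borders with respect to $\sqsubseteq$ can be enumerated in time $N^{O(h\log^2N)}$, with polynomially many frequency tests per output pattern.

*Proof.* Let $U$ consist of the forests of size at most $s$ and height at most $h+1$. We show that $(\sqsubseteq,U)$ is $(h+2)$-exchangeable.

For (E1), the grammar for ${\downarrow}a$ has $D_H\to\varepsilon$, and $D_H\to c[D_K,D_{H_2}]$ whenever $H=H_1\,c(K)\,H_2$. The grammar for ${\uparrow}a$ has $E_\varepsilon\to I$ and $E_{c[K,R]}\to c[E_K,E_R]\mid e[I,E_{c[K,R]}]$.

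For (E2), use the levels $F=XR$, $F'=XR'$ of Section 4.2. At each cut, the raising move inserts a leaf with the label that the other forest has at this cut, if it has one. Its rule is $x\to e[\varepsilon,x]$, and $e$ is determined by $\alpha$, $c$ and $c'$. The lowering move deletes the item at the cut, by the rule $*[x,y]\to y$.

Let $F,F'\sqsubseteq H$. Write $H=H_0H_1$, where $H_0$ is the shortest prefix with $X\sqsubseteq H_0$. Then $R,R'\sqsubseteq H_1$. Fix embeddings, and let $i$ and $i'$ be the positions in $H_1$ of the images of the first items of $R$ and $R'$. Use $\infty$ for an empty forest. If $i<i'$, the insertion into $F'$ keeps it below $H$. The case $i'<i$ is symmetric. If $i=i'$, the first items have the same label and their child lists have a common upper bound at this position, so we pass to the next level.

Let $H\sqsubseteq F,F'$. Write $H=H_0H_1$, where $H_0$ is the longest prefix with $H_0\sqsubseteq X$. Then $H_1\sqsubseteq R,R'$. If one of these embeddings leaves the first item of $R$ or $R'$ unused, delete that item. Otherwise, since $R$ and $R'$ are not both empty, $H_1$ is nonempty and its first item is embedded in both first items. Then we pass to the next level.

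Run Algorithm 1 with this $U$, starting from $A=B=\emptyset$ and using leaf insertions as steps. A minimal uncovered forest is $\varepsilon$ or is one step above ${\downarrow}A$, so it lies in $U$. The rest of the proof of Theorem 3 is unchanged. ∎

## 6. Conclusions

We have studied the enumeration of maximally frequent ordered tree patterns in time measured by the size of both borders. For wildcard tree patterns, both borders can be enumerated in time $N^{O(h(\rho+1)\log^2N)}$. Unless NP has quasi-polynomial time algorithms, the dependence on $\rho$ cannot be removed even at height 3, and the dependence on $h$ cannot be removed even at run length 1. The algorithm uses only tree automata and an exchange property, and so it also applies to tag tree patterns and to root-preserving ordered subtrees.

The algorithm may use as much space as time, and we do not claim that it is practical or that the factor $\log^2N$ is optimal. For wildcard tree patterns, our bounds leave open the case of height at most 2 with long runs, and the case of variable-only patterns of large height.
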